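# ROUND-TRIP RESIDUAL UCB WITHOUT A MARGIN: NEARLY MATCHING NOISELESS REGRET BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The existing regret bounds for Round-Trip UCB assume an output-embedding margin $s_A>0$. We show that, for noiseless feedback and exact heads with a common ridge $\lambda$, the governing quantity is instead the *regularized training loss $\Gamma_T$ of the inverse head*. Results: (i) for bounded, realizable, frozen features, regret is $O(\sqrt{T\Gamma_T}\log T)$ with no margin or conditioning assumption, and the bound extends to drifting features; (ii) this is tight up to logarithms for *every* bounded observation operator and feature set, in the worst case over candidate sequences that may shrink features and use one added reward coordinate; (iii) in the same sense, the correct power of the margin is $s_A^{-1}$, rather than $s_A^{-2}$; (iv) the logarithm is necessary: one coordinate observed at scale $s\le d^{-1/2}$, together with $d$ perfectly observed coordinates, gives worst-case regret $\Theta(s^{-1}\sqrt{\lambda T}\log d)$ once $T\ge5\lambda(d+1)/s^2$. We also show that the existing finite-width NTK bound is at least linear in $T$ whenever its hypotheses hold. At infinite width, for smooth embeddings of a sphere with Matérn lifts of order at least $1/2$, we obtain a sublinear exponent, sharp in the sense of (ii), even when the margin is zero.

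## 1 INTRODUCTION

A round trip can fail because the forward model misses the outcome, or because the inverse model cannot recover the input from it. Round-Trip UCB (Anonymous, 2026; RTR below) explores where the trip fails. Its analysis controls the second cause through a margin $s_A$, the least singular value of the observation operator on the explored span, and gives regret of order $(1+s_A^{-2})\sqrt{\lambda T\gamma_T}$. RTR identifies this margin as its remaining structural assumption.

We replace it by a number that training already produces. For stored inputs $U$ and outputs $V$, put

$$\Gamma_T:=\min_C\ \|CV-U\|_F^2+\lambda\|C\|_F^2=\lambda\operatorname{tr}\big[U(V^\top V+\lambda I)^{-1}U^\top\big].\tag{1}$$

Without a margin, the inverse head can amplify forward errors without bound, so the round-by-round argument of RTR is unavailable. Over the whole horizon, however, the amplification is the triangular part of a matrix of bounded norm, and it costs only a logarithm.

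Two classical tools enter. **Online ridge identities** equate normalized prediction errors with the final training loss (Azoury & Warmuth, 2001; Zhdanov & Kalnishkan, 2013). **Triangular truncation** has logarithmic norm, witnessed by Hilbert-type matrices (Kwapień & Pełczyński, 1970). Oswald (1994) and Oswald & Zhou (2015) use it to analyze cyclic linear solvers, including a refinement in terms of rank. Potentials for the shrinkage of a single ridge regression appear in Carpentier et al. (2020). What is new here is a potential for the composition of two regressions, with matching lower bounds.

**Contributions.**

1. *Round-trip potential* (Theorem 1, Corollary 1): noiseless regret bounds without RTR's margin assumption A3 or conditioning assumption A4. Repeated contexts are allowed under drift, which answers its open problem (4) up to a logarithm.
2. *A lower bound for every operator* (Theorem 2): for the instances of Section 2.2, worst-case regret is $\sqrt{T\Gamma_T^\star}$ up to logarithms and an additive $\sqrt{\lambda T}$ term, where $\Gamma_T^\star$ is the largest attainable value of (1).
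3. *Sharpness* (Corollary 2, Theorem 3): neither the power $s_A^{-1}$ nor the logarithm in the upper bound can be improved.
4. *NTK instantiation* (Section 5): the two requirements in RTR's open problem (2) are incompatible, but sublinear regret does not need them both.

## 2 SETUP AND ASSUMPTIONS

### 2.1 Model and algorithm

At round $t\le T$ the learner picks $x_t$ from a finite candidate set. It stores the feature $u_t=u(x_t)$ and the lifted noiseless outcome $v_t=v(F^\star(x_t))$. The reward is $w^\top v_t$ for a known $w$, and $\mathrm{Reg}(T)$ sums the gaps to the best candidates. Features may lie in Hilbert spaces, since only finitely many vectors are ever involved. An unmarked matrix norm is the operator norm.

Let $U_t,V_t$ stack the first $t$ stored vectors. The heads are

$$A_t=V_{t-1}U_{t-1}^\top G_t^{-1},\qquad C_t=U_{t-1}V_{t-1}^\top H_t^{-1},$$

where $G_t=\lambda I+U_{t-1}U_{t-1}^\top$ and $H_t=\lambda I+V_{t-1}V_{t-1}^\top$. Round-Trip UCB maximizes $\widehat r_t(x)+bR_t(x)$, with

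$$\widehat r_t(x)=w^\top A_tu(x),\qquad R_t(x)=\|u(x)-C_tA_tu(x)\|.$$

Write $\rho_t=u_t-C_tA_tu_t$ and $R_t=\|\rho_t\|$. With $U=U_T$ and $V=V_T$, define

$$\gamma_T=\log\det(I+U^\top U/\lambda),\qquad d_V=\operatorname{tr}\big[V^\top V(V^\top V+\lambda I)^{-1}\big]\le\operatorname{rank}V\le T.$$

### 2.2 Assumptions

We keep the labels of RTR.

**A1 (Realizability).** $v(F^\star(x))=A^\star u(x)$ for all candidates, with $\|A^\star\|\le S_A$.

**A5 (Boundedness).** All features have norm at most $L_U$, and $\lambda\ge\max\{1,L_U^2\}$.

Features are frozen except in Corollary 1(b), which uses the following.

**A2 (Drift).** A1 holds for reference maps $\bar u,\bar v$. On the candidates of round $t$, the current maps differ from these by at most $\varepsilon_{X,t}$ and $\tau\varepsilon_{Y,t}$. Each pair is embedded once, at acquisition. Put $\Delta_t=\tau\varepsilon_{Y,t}+S_A\varepsilon_{X,t}$, $E_U^2=\sum\varepsilon_{X,t}^2$, $E_\infty^2=\sum\Delta_t^2$ and $\Sigma_\Delta=\sum\Delta_t$.

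We do not assume A3, the margin $\|A^\star z\|\ge s_A\|z\|$ on the explored span, or A4, a lower bound on the Gram spectrum.

**Worst-case regret of an operator.** Fix $\lambda\ge1$, $S\ge1$, an operator with $\|A^\star\|\le S$, and a nonempty subset $\mathcal U$ of the unit ball. Let $\Gamma_T^\star$ be the supremum of (1) over $u_1,\dots,u_T\in\mathcal U$, with $v_t=A^\star u_t$.

To ensure that there is reward to lose, adjoin one perfectly observed coordinate. An *instance* consists of a vector $\|w\|\le1$ and finite candidate sets with features in

$$\{(\alpha u,0):u\in\mathcal U,\ 0\le\alpha\le1\}\ \cup\ \{(0,r):0\le r\le1\},$$

observed through $A^\star\oplus1$. Let $\mathrm{Reg}_T^\star$ be the supremum over instances of the regret of Round-Trip UCB with $b=S$.

## 3 THE EXACT FACTORIZATION

Let $\mathcal T(X)$ be the strictly upper triangular part of $X$. A bold letter denotes the matrix whose columns are the corresponding vectors.

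**Theorem 1 (Round-trip potential).** *Let $(u_t,v_t)_{t\le T}$ be arbitrary pairs with $\|u_t\|^2\le\lambda$. Suppose $V^\top V\preceq S^2(U^\top U+\lambda I)$, where $S\ge1$. Then*

$$\Big(\sum_{t\le T}R_t^2\Big)^{1/2}\le7S\log_2(2+d_V)\sqrt{\Gamma_T}.$$

*Proof. Step 1 (factorization).* The prediction errors of the heads are $e_t=u_t-C_tv_t$ and $f_t=v_t-A_tu_t$. They satisfy

$$\rho_t=e_t+C_tf_t.\tag{2}$$

Put $h_t=v_t^\top H_t^{-1}v_t$, $\bar e_t=e_t/\sqrt{1+h_t}$ and $q_t=\sqrt{\lambda(1+h_t)}\,H_{t+1}^{-1}v_t$. Fact A.1(i) gives $C_t=\lambda^{-1/2}\sum_{s<t}\bar e_sq_s^\top$. Substituting into (2),

$$\boldsymbol\rho=\bar{\mathbf e}\Big[\operatorname{diag}\big(\sqrt{1+h_t}\big)+\lambda^{-1/2}\,\mathcal T(\mathbf q^\top\mathbf f)\Big].\tag{3}$$

*Step 2 (inverse head).* Fact A.1(iii) gives $\|\bar{\mathbf e}\|_F^2=\Gamma_T$. Fact A.1(ii) telescopes to $\mathbf q\mathbf q^\top=I-\lambda H_{T+1}^{-1}$, so $\|\mathbf q\|\le1$ and $\|\mathbf q\|_F^2=d_V$. The diagonal of the hypothesis gives $\|v_t\|^2\le2S^2\lambda$, hence $1+h_t\le3S^2$.

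*Step 3 (forward head).* Since $u_t^\top G_t^{-1}u_t\le1$, Fact A.1(iii) gives

$$\mathbf f\mathbf f^\top\preceq2\lambda V(U^\top U+\lambda I)^{-1}V^\top\preceq2\lambda S^2I.$$

*Step 4 (truncation).* By Fact A.2(ii), the bracket in (3) has norm at most $\sqrt3S+\frac72\sqrt2\,S\log_2(2+d_V)\le7S\log_2(2+d_V)$. □

## 4 NOISELESS ANALYSIS

### 4.1 Regret without a margin

Write $\mathcal B=7S\log_2(2+d_V)\sqrt{T\Gamma_T}$. Bars denote quantities computed from the reference embeddings of the selected contexts.

**Corollary 1.** *Assume A1 and A5.*

*(a) With frozen features, $b\ge\|w\|S_A$ and $S=\max\{1,S_A\}$, we have $\mathrm{Reg}(T)\le2b\mathcal B$.*

*(b) Under A2, use the bonus $bR+\tilde b\sqrt R$ with $b=\|w\|S_A$ and $\tilde b=\|w\|E_\infty\sqrt{L_U/\lambda}$. Take $S^2=\max\{1,S_A^2+E_\infty^2/\lambda\}$. Then*

$$\mathrm{Reg}(T)\le2b\mathcal B+2\tilde b\sqrt{T\mathcal B}+2\|w\|\Sigma_\Delta,\qquad\sqrt{\Gamma_T}\le\Big(1+\frac{E_\infty}{\sqrt\lambda}\Big)\sqrt{\bar\Gamma_T}+E_U.$$

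*(c) If a margin $s_A$ does hold on the range of $\bar U$, then $\bar\Gamma_T\le\lambda\max\{1,s_A^{-2}\}\bar\gamma_T$.*

*Proof.* We import the optimism step of RTR (proof of Theorem 2, and Step 2 of Theorem 3). Under A1, A2 and A5 alone, it bounds the regret of round $t$ by $2bR_t+2\tilde b\sqrt{R_t}+2\|w\|\Delta_t$. In the frozen case the bound is $2bR_t$.

By A2, $\|V-A^\star U\|\le E_\infty$. Thus $\|Vc\|\le S_A\|Uc\|+E_\infty\|c\|$ for all $c$, and Cauchy–Schwarz verifies the hypothesis of Theorem 1. Hence $\sum R_t\le\mathcal B$ and $\sum\sqrt{R_t}\le\sqrt{T\mathcal B}$, proving both regret bounds.

For the comparison in (b), insert the reference minimizer $\bar C$ into (1). Then use the triangle inequality with $\lambda\|\bar C\|_F^2\le\bar\Gamma_T$, $\|V-\bar V\|\le E_\infty$ and $\|U-\bar U\|_F\le E_U$.

For (c), let $\mu_j$ be the eigenvalues of $\bar U^\top\bar U$. The margin gives $\bar\Gamma_T\le\lambda\sum_j\mu_j/(s_A^2\mu_j+\lambda)$. Now use $x/(1+x)\le\log(1+x)$. □

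### 4.2 A lower bound for every operator

**Theorem 2.** *For every $A^\star,\mathcal U,\lambda,S$ as in Section 2.2 and every $T\ge3$,*

$$\frac{c_S\sqrt{T\Gamma_T^\star}}{\log^3T}\ \le\ \mathrm{Reg}_T^\star\ \le\ 14S^2\log_2(2+D)\sqrt{T(\Gamma_T^\star+\lambda)},$$

*where $D=\min\{T,1+\operatorname{rank}A^\star\}$ and $c_S>0$ depends only on $S$. The lower bound uses at most two candidates per round, fixed in advance. The same instance works for every score $\widehat r_t+g_t(R_t)$ with strictly increasing $g_t$.*

If $\mathcal U$ contains a unit vector and $T\ge\lambda$, repeating that vector gives $\Gamma_T^\star\ge\lambda/(2S^2)$. The additive $\lambda$ is then immaterial.

The two terms in (2) can cancel, so a large inverse loss does not immediately give large residuals. We first find a scale at which cancellation is limited on the training set. We then replay that set at an amplitude small enough that the heads barely move. The first lemma converts residuals into regret.

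**Lemma 1 (Decoys).** *Let $u_1,\dots,u_T$ be multiples of elements of $\mathcal U$ by factors in $[0,1]$. Let $R_t$ be their residuals when stored in this order. If $0\le\underline R_t\le\min\{R_t,2\}$, then one instance gives every score in Theorem 2 regret $\frac12\sum_t\underline R_t$.*

*Proof.* Take $w=(0,1)$. Offer $(u_t,0)$ and, if $\underline R_t>0$, also $(0,\underline R_t/2)$. As long as the last coordinate has never been played, the heads are $A_t\oplus0$ and $C_t\oplus0$. Both predictions are then zero, and the residuals are $R_t$ and $\underline R_t/2<R_t$. By induction, the first candidate is always chosen. □

For the next two lemmas, fix a stored design $U$ with $V=A^\star U$, its heads $A,C$, and its loss $\Gamma$. Put $K=UU^\top$, $G=K+\lambda I$, and

$$\mathcal E=I-CA^\star,\qquad\mathcal R=I-CA,\qquad\Pi=\lambda U(V^\top V+\lambda I)^{-1}U^\top\succeq0.$$

The push-through identity and $A=A^\star KG^{-1}$ give

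$$\mathcal EK=\Pi,\qquad\mathcal R=(\lambda I+\Pi)G^{-1},\qquad\mathcal R-\mathcal E=\lambda CA^\star G^{-1}.\tag{4}$$

The middle formula is Theorem 1 of RTR. Define the training errors $L=\|\mathcal EU\|_F^2$ and $J=\|\mathcal RU\|_F^2$, so that $\Gamma=L+\lambda\|C\|_F^2$.

**Lemma 2 (Limited cancellation).** *We have $J\le2S^2\Gamma$. For every $0<\theta\le1$,*

$$L\le4\theta^{-2}J+2S^2\theta\,\Gamma.$$

*Proof.* Since $\|\lambda G^{-1}U\|^2\le\lambda/4$, (4) gives $J\le2L+S^2\lambda\|C\|_F^2/2\le2S^2\Gamma$.

Let $(\mu,\xi)$ range over an orthonormal eigensystem of $K$. Then $L=\sum\mu\|\mathcal E\xi\|^2$ and $J=\sum\mu\|\mathcal R\xi\|^2$. If $\mu\ge\theta\lambda$, then

$$\|\mathcal E\xi\|=\frac{\|\Pi\xi\|}{\mu}\le\frac{\mu+\lambda}{\mu}\|\mathcal R\xi\|\le\frac2\theta\|\mathcal R\xi\|.$$

If $\mu<\theta\lambda$, the last identity in (4) gives

$$\mu\|\mathcal E\xi\|^2\le2\mu\|\mathcal R\xi\|^2+2\theta\lambda\|CA^\star\xi\|^2.$$

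Sum these bounds and use $\lambda\|CA^\star\|_F^2\le S^2\Gamma$. □

**Lemma 3 (Stable replay).** *After the design $U$, store $\tilde u_1,\dots,\tilde u_m$ with $\sum\tilde u_t\tilde u_t^\top\preceq\epsilon K$, where $\epsilon\le1$. Let $\rho_t$ be their residual vectors at acquisition. For any $\ell\ge\lceil\log_2m\rceil$,*

$$\Big(\sum_{t\le m}\|\rho_t-\mathcal R\tilde u_t\|^2\Big)^{1/2}\le5S\ell\,\epsilon^{3/2}\sqrt\Gamma.$$

*Proof.* All indices refer to replay rounds. A superscript $0$ marks errors made by the fixed heads $A,C$.

*Step 1 (either regression).* Use the notation of Fact A.1, and let $H$ be the regularized covariance before the replay. The new inputs satisfy $\sum a_ta_t^\top\preceq\epsilon H$. Thus $h_t\le1$, and the final covariance is at most $(1+\epsilon)H$. Fact A.1(ii) gives

$$\sum_t(1+h_t)p_tp_t^\top\preceq\epsilon H^{-1}.\tag{5}$$

Consequently $\|\mathbf p^\top\mathbf a\|\le\|H^{1/2}\mathbf p\|\,\|H^{-1/2}\mathbf a\|\le\epsilon$. Facts A.1(i) and A.2(i) now give

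$$\boldsymbol\delta^0-\boldsymbol\delta=\boldsymbol\delta\,\mathcal T(\mathbf p^\top\mathbf a),\qquad\|\mathcal T(\mathbf p^\top\mathbf a)\|\le\ell\epsilon.\tag{6}$$

*Step 2 (error sizes).* Evaluating the final inverse objective at $C$ shows that the replay increases its minimum by at most $\epsilon L$. Fact A.1(iii) therefore gives $\|\mathbf e\|_F^2\le2\epsilon\Gamma$.

For the forward regression, $f_t=\lambda A^\star G_t^{-1}\tilde u_t=\lambda(1+h_t)A^\star p_t$. Hence (5) gives $\|\mathbf f\|^2\le2\epsilon\lambda S^2$.

*Step 3 (composition).* By (2),

$$\rho_t-\mathcal R\tilde u_t=(e_t-e_t^0)+C(f_t-f_t^0)+(C_t-C)f_t.$$

Stack these vectors as columns. By (6), Step 2 and $\|C\|_F^2\le\Gamma/\lambda$, each of the first two matrices has Frobenius norm at most $\sqrt2S\ell\epsilon^{3/2}\sqrt\Gamma$.

The third matrix is $\mathbf e\,\mathcal T(\mathbf p^\top\mathbf f)$, with $\mathbf p$ taken from the inverse regression. By (5), $\|\mathbf p\|^2\le\epsilon/\lambda$, so its Frobenius norm is at most $2S\ell\epsilon^{3/2}\sqrt\Gamma$. Finally, $2\sqrt2+2<5$. □

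*Proof of Theorem 2.* Shrinking or deleting pairs cannot increase (1). Extending a head $C$ to $C\oplus1$ fits the added coordinate at cost $\lambda$. Thus $\Gamma_T\le\Gamma_T^\star+\lambda$ on every instance, and Corollary 1(a) gives the upper bound.

For the lower bound, assume $\Gamma_T^\star>0$ and put $n=\lfloor T/3\rfloor\ge T/5$.

*Step 1 (shorten the design).* Take any $T$ features from $\mathcal U$ and put $N=V^\top V+\lambda I$. For a row $z^\top$ of $U$, let $y=N^{-1}z$. Let $\mathcal I$ be a uniform $n$-subset of the indices. Denote its one-point and two-point inclusion probabilities by $\pi_1=n/T$ and $\pi_2\le\pi_1$. For every real $c$,

$$z_{\mathcal I}^\top(N_{\mathcal{II}})^{-1}z_{\mathcal I}\ge2c\,z_{\mathcal I}^\top y_{\mathcal I}-c^2y_{\mathcal I}^\top N_{\mathcal{II}}y_{\mathcal I}.$$

Since $\operatorname{diag}N\preceq(1+S^2)N$,

$$\mathbb E\,y_{\mathcal I}^\top N_{\mathcal{II}}y_{\mathcal I}=\pi_2\,y^\top Ny+(\pi_1-\pi_2)\,y^\top(\operatorname{diag}N)y\le\pi_1(1+S^2)\,z^\top y.$$

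Choose $c=1/(1+S^2)$ and sum over rows. The subset retains, in expectation, at least a fraction $\pi_1/(1+S^2)$ of the loss (1). Hence some $u_1,\dots,u_n\in\mathcal U$ have loss $\Gamma_0\ge\Gamma_T^\star/(20S^2)$. Also $\Gamma_0\le n$, by taking $C=0$.

*Step 2 (choose a scale).* Now let $U,V$ stack these $n$ pairs. The design $\sqrt a\,U$ has loss

$$\varphi(a)=\lambda a\operatorname{tr}\big[U^\top U(aV^\top V+\lambda I)^{-1}\big].$$

Its inverse training error is $L(a)=a\lambda^2\|U(aV^\top V+\lambda I)^{-1}\|_F^2=a\varphi'(a)$.

We have $\varphi(a)\le a\|U\|_F^2$ and $\varphi(1)\ge\|U\|_F^2/(1+nS^2)$. So $\varphi(a_0)\le\Gamma_0/2$ at $a_0=1/(2+2nS^2)$, and

$$\int_{a_0}^1L(a)\,\frac{da}a\ge\frac{\Gamma_0}2.$$

Put $\Lambda=2\log(2+2nS^2)$ and fix $a\le1$ with $L(a)\ge\Gamma_0/\Lambda$. At this scale $\Gamma=\varphi(a)\le\Gamma_0$. Lemma 2 with $\theta=1/(4S^2\Lambda)$ yields

$$J\ge\kappa^2\Gamma_0,\qquad\kappa^2:=\frac1{128S^4\Lambda^3}.$$

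*Step 3 (replay).* Store $\sqrt a\,u_1,\dots,\sqrt a\,u_n$. Set

$$j_s=\|\mathcal R\sqrt a\,u_s\|^2,\qquad m_s=\lceil nj_s/J\rceil,\qquad\ell=\lceil\log_22n\rceil,\qquad\epsilon=\frac\kappa{15S\ell}.$$

For each $s$ with $m_s>0$, store $m_s$ copies of $\sqrt{\epsilon a/m_s}\,u_s$. Since $\sum j_s=J$, this takes at most $2n$ rounds. These vectors $\tilde u_t$ satisfy the hypothesis of Lemma 3, and

$$\sum_t\|\mathcal R\tilde u_t\|=\sum_s\sqrt{\epsilon m_sj_s}\ge\sqrt{\epsilon nJ},\qquad\|\mathcal R\tilde u_t\|^2\le\frac{\epsilon J}n\le2\epsilon S^2\le2.$$

Lemma 3 and Cauchy–Schwarz give

$$\sum_t\|\rho_t-\mathcal R\tilde u_t\|\le5S\ell\epsilon^{3/2}\sqrt{2n\Gamma_0}\le\tfrac12\sqrt{\epsilon nJ}.$$

*Step 4 (regret).* Pad the sequence with zero features. Apply Lemma 1 with $\underline R_t=\min\{\|\rho_t\|,\|\mathcal R\tilde u_t\|\}$ during the replay and $\underline R_t=0$ elsewhere. The regret is at least

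$$\tfrac14\sqrt{\epsilon nJ}\ge\tfrac14\kappa\sqrt{\epsilon n\Gamma_0}\ge c_S\sqrt{T\Gamma_T^\star}\,(\log T)^{-11/4}.\qquad\square$$

### 4.3 The power of the margin and the logarithm

**Corollary 2 (Unit ball).** *Let $\mathcal U$ be the unit ball of $\mathbb R^d$, let $S=1$, and let $A^\star$ have singular values $s_1,\dots,s_d\in(0,1]$. Put $\Psi=\lambda\sum_js_j^{-2}$. Then*

$$\tfrac12\min\{T,\sqrt{T\Psi}\}\le\mathrm{Reg}_T^\star\le20\log_2(3+d)\min\{T,\sqrt{T\Psi}\}.$$

*The lower bound uses a fixed candidate set.*

*Proof.* Inserting the pseudoinverse of $A^\star$ into (1) gives $\Gamma_T^\star\le\Psi$. The upper bound follows from Theorem 2, $\lambda\le\Psi$, and the trivial bound $2T$.

For the lower bound, let $\xi_j$ be the right singular vectors and put $a^2=\min\{1,\Psi/T\}$. Take $w=(0,1)$, and offer all $(a\xi_j,0)$ together with $(0,a/2)$. After $n_j$ plays of candidate $j$, its residual is at least $a\lambda/(\lambda+s_j^2a^2n_j)$.

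Before every round, $\sum n_j<T\le\Psi/a^2$. Hence some $j$ has $n_j<\lambda/(s_j^2a^2)$, and its residual exceeds $a/2$. As in Lemma 1, the rewarding candidate is never played. □

For $A^\star=s_AI$ and $T\ge\lambda d/s_A^2$, the rate is $s_A^{-1}\sqrt{\lambda dT}$ up to a logarithm in $d$. The next example shows that such a logarithm does occur. Perfectly observed coordinates can multiply the cost of a poorly observed one.

**Theorem 3 (The logarithm is necessary).** *Let $d\ge3$, $0<s\le d^{-1/2}$ and $T\ge5\lambda(d+1)/s^2$. Let $\mathcal U$ be the unit ball of $\mathbb R^{d+1}$, with $A^\star=\operatorname{diag}(s,1,\dots,1)$ and $S=1$. Then $\Gamma_T^\star\le2\lambda/s^2$, while, with absolute constants,*

$$\mathrm{Reg}_T^\star=\Theta\big(s^{-1}\sqrt{\lambda T}\,\log d\big).$$

*Proof.* Both upper bounds follow from Corollary 2 and its proof, since $\Psi\le2\lambda/s^2$. Index coordinates by $0,\dots,d$, and let $\xi_0$ be the first basis vector.

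*Step 1 (one coordinate of the residual).* For any design put $P=\lambda G^{-1}$ and $B=(A^\star)^2=I-(1-s^2)\xi_0\xi_0^\top$. Push-through gives $(KB+\lambda I)\Pi=\lambda K$. Multiplying on the left by $\xi_0^\top G^{-1}$ gives

$$\frac{\xi_0^\top\Pi}\lambda=\frac{\xi_0^\top(I-P)}{s^2+(1-s^2)P_{00}}.\tag{7}$$

By (4), the residual vector of $u$ is $(I+\Pi/\lambda)Pu$.

*Step 2 (a large triangular sum).* For $1\le i,j\le d$, define

$$W_{ij}=\frac{\sin(\pi(j-i)/2)}{\pi(j-i)}\quad(i\ne j),\qquad W_{ii}=\tfrac12.$$

This is the Toeplitz matrix of the indicator of $[-\pi/2,\pi/2]$, so $0\preceq W\preceq I$ by Parseval's identity. Let $y_j$ be the columns of $\frac12W^{1/2}$. Put $\zeta_j=\cos(\pi j/2)/(2\sqrt d)$ and $z_j=(\zeta_j,y_j)$. Then $\sum z_jz_j^\top\preceq\frac12I$.

For odd $j$ we have $\zeta_j=0$ and

$$\beta_j:=\sum_{i<j}\zeta_i\,y_i^\top y_j=\frac{\sin(\pi j/2)}{8\pi\sqrt d}\sum_{\substack{2\le i<j\\ i\text{ even}}}\frac1{j-i}.$$

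Therefore $\log j/(16\pi\sqrt d)\le|\beta_j|\le1$.

*Step 3 (the feature sequence).* Let $m=\lfloor T/(d+1)\rfloor\ge4\lambda/s^2$. First store $m$ copies of $\sqrt{\lambda(s^{-2}-1)/m}\,\xi_0$, which makes $P=(A^\star)^2$.

Then run stages $j=1,\dots,d$ of $m$ rounds each. In stage $j$ put $g=A^\star z_j/\sqrt m$, and in each round store

$$u=\frac{\sqrt\lambda\,P^{-1}g}{\sqrt{1-g^\top P^{-1}g}}.$$

By Sherman–Morrison, this replaces $P$ by $P-gg^\top$. After $k$ rounds of stage $j$,

$$P=A^\star\tilde PA^\star,\qquad\tilde P=I-\sum_{i<j}z_iz_i^\top-\frac kmz_jz_j^\top,\qquad\tfrac12I\preceq\tilde P\preceq I.$$

It follows that $g^\top P^{-1}g\le1/m\le1/2$ and $\|u\|^2\le4\lambda/(s^2m)\le1$. Thus every feature is well defined and admissible.

*Step 4 (odd stages).* In an odd stage, $g_0=0$ and $\xi_0^\top(I-P)g=s\beta_j/\sqrt m$. Also $P_{00}\le s^2$, and $Pu=c\sqrt\lambda\,g$ for some $c\ge1$. By (7), every residual in this stage is at least

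$$\underline R_t:=\frac{\sqrt\lambda\,|\beta_j|}{2s\sqrt m}\le1.$$

Set $\underline R_t=0$ elsewhere and pad with zero features. Lemma 1 gives regret

$$\frac{\sqrt{\lambda m}}{4s}\sum_{j\text{ odd}}|\beta_j|=\Omega\big(s^{-1}\sqrt{\lambda md}\,\log d\big)=\Omega\big(s^{-1}\sqrt{\lambda T}\,\log d\big).\qquad\square$$

Taking $\lambda=1$, $s=d^{-1/2}$ and $T=5d(d+1)$ makes the extra factor of order $\log T$.

## 5 NTK INSTANTIATION

### 5.1 The finite-width bound is at least linear

RTR controls realizability through $\|A^\star\|_F\le\frac2{\sqrt3}B_{\rm lift}$ (its Lemma 5). Its open problem (2) asks for a class that also has $s_A$ bounded below. The leading term in its Theorem 4, including the frozen version, is at least

$$\mathcal M:=\tfrac4{\sqrt3}\|w\|B_{\rm lift}(1+s_A^{-2})\sqrt{2\lambda T\bar\gamma_T}.$$

**Proposition 1.** *Under the hypotheses of Theorem 4 of RTR, for $T\ge2$,*

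$$s_A\le\frac{2B_{\rm lift}}{\sqrt{3(T-1)}},\qquad\mathcal M\ge4\|w\|\,\|\bar u(x_1)\|\,(T-1).$$

*Proof.* By A4, the first $T-1$ reference features are linearly independent. A3 on their span gives $\|A^\star\|_F\ge s_A\sqrt{T-1}$, proving the first claim. The second follows from $s_A+s_A^{-1}\ge2$ and

$$2\lambda\bar\gamma_T\ge2\lambda\log(1+\|\bar u(x_1)\|^2/\lambda)\ge\|\bar u(x_1)\|^2.\qquad\square$$

### 5.2 The exponent at infinite width

**Theorem 4.** *Let contexts lie on the sphere $\mathbb S^d$, with $\|u(x)\|\le1$. Suppose the kernels $\langle u(x),u(x')\rangle$ and $\langle v(F^\star(x)),v(F^\star(x'))\rangle$ have the Sobolev spaces $H^{\sigma_X}(\mathbb S^d)$ and $H^{\sigma_V}(\mathbb S^d)$ as their RKHSs, up to equivalent norms. Assume $\sigma_V\ge\sigma_X>d/2$.*

*Then A1 holds. A positive margin valid on all finite context sets exists if and only if $\sigma_V=\sigma_X$. In either case, for $\mathcal U=u(\mathbb S^d)$ and fixed $\lambda\ge1$,*

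$$\Gamma_T^\star=\Theta\Big(T^{1-\frac{2\sigma_X-d}{2\sigma_V}}\Big),\qquad\mathrm{Reg}_T^\star=\widetilde\Theta\Big(T^{1-\frac{2\sigma_X-d}{4\sigma_V}}\Big).$$

*Constants depend on the kernels, $S$ and $\lambda$.*

*Proof. Step 1 (model kernels).* Let $\phi_{ki}$ be the spherical harmonics of degree $k$, orthonormal for the uniform probability measure. Their number is $N_k\asymp(1+k)^{d-1}$, and $\sum_i\phi_{ki}(x)^2=N_k$. Put

$$\mathsf k_\sigma=\sum_{k,i}(1+k)^{-2\sigma}\phi_{ki}\otimes\phi_{ki}.$$

One RKHS is contained in another exactly when its kernel is dominated by a multiple of the other kernel (Aronszajn, 1950). Hence the two Gram matrices are within constant factors, in the positive semidefinite order, of those of $\mathsf k_{\sigma_X}$ and $\mathsf k_{\sigma_V}$.

The inclusion $H^{\sigma_V}\subseteq H^{\sigma_X}$ gives A1. A uniform margin is equivalent to the reverse inclusion. Replacing the kernels by the model kernels changes (1) by at most a constant factor, so we make this replacement.

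*Step 2 (upper bound).* Put $k_0=T^{1/(2\sigma_V)}$. Let $C$ multiply coordinates of degree $k\le k_0$ by $(1+k)^{\sigma_V-\sigma_X}$ and annihilate the rest. For any contexts,

$$\Gamma_T\le T\sum_{k>k_0}N_k(1+k)^{-2\sigma_X}+\lambda\sum_{k\le k_0}N_k(1+k)^{2\sigma_V-2\sigma_X}=O\big(Tk_0^{d-2\sigma_X}\big).$$

*Step 3 (lower bound).* Draw the contexts independently and uniformly, and put $N=V^\top V+\lambda I$. Let $z\in\mathbb R^T$ list the values of a harmonic of degree $k>k_0$. With $\kappa_V=\mathsf k_{\sigma_V}(x,x)$, we have $\mathbb E\|z\|^2=T$ and

$$\mathbb E\,z^\top Nz=T(T-1)(1+k)^{-2\sigma_V}+T(\kappa_V+\lambda)\le T(1+\kappa_V+\lambda).$$

Cauchy–Schwarz gives $\mathbb E\,z^\top N^{-1}z\ge T/(1+\kappa_V+\lambda)$. Summing over these harmonics with weights $\lambda(1+k)^{-2\sigma_X}$ gives $\mathbb E\,\Gamma_T=\Omega(Tk_0^{d-2\sigma_X})$. Theorem 2 finishes the proof. □

**Example.** The normalized infinite-width ReLU NTK with at least two hidden layers has $\sigma_X=(d+1)/2$ (Bietti & Bach, 2021; see also Chen & Xu, 2021).

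Let $F^\star:\mathbb S^d\to\mathbb R^q$ be any smooth embedding. Use the lift $v(y)=[y;\tau\phi(y)]$, where $\tau>0$ and $\phi$ has a Matérn kernel of order $\nu\ge1/2$. Restricted to a smooth compact $d$-dimensional submanifold, this kernel has RKHS $H^{\nu+d/2}$ (Fuselier & Wright, 2012). The linear block adds only finitely many smooth functions, so $\sigma_V=\nu+d/2$. Therefore

$$\mathrm{Reg}_T^\star=\widetilde\Theta\big(T^{1-1/(4\nu+2d)}\big).$$

At $\nu=1/2$ each such model has a positive margin, with $S_A$ controlled in operator norm. For $\nu>1/2$ the margin is zero and regret is still sublinear.

## 6 DISCUSSION

**What replaces the margin.** The margin demands stable inversion in every explored direction. The loss (1) charges each direction roughly the smaller of its energy and the cost of inverting it. By Theorem 2, no other complexity measure of the operator and feature set can improve the worst-case guarantee by more than logarithms, for fixed $S$ and $\Gamma_T^\star\gtrsim\lambda$.

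**What is not claimed.** The lower bounds concern increasing bonuses of the round-trip residual. They do not apply to all bandit algorithms. Giving the inverse head a separate ridge $\lambda'$ is equivalent, for the residual, to multiplying $A^\star$ by $\sqrt{\lambda/\lambda'}$. Our bounds therefore cover fixed ratios, but they are not uniform as $\lambda'\to0$. We prove no regret bound under observation noise, and Theorem 4 is an infinite-width statement.

**Open problems.** (1) Remove the logarithmic loss from the lower bound of Theorem 2. (2) Determine which spectra incur the extra logarithm of Theorem 3.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Beyond standard linear algebra and Appendix A, Sections 3 and 4 import only the optimism inequality stated in the proof of Corollary 1. Section 5 states its imported facts where they are used.

## A AUXILIARY FACTS

**Fact A.1 (Online ridge regression).** *For pairs $(a_t,b_t)$, put $H_t=\lambda I+\sum_{s<t}a_sa_s^\top$ and $W_t=(\sum_{s<t}b_sa_s^\top)H_t^{-1}$. Let $\delta_t=b_t-W_ta_t$, $h_t=a_t^\top H_t^{-1}a_t$ and $p_t=H_{t+1}^{-1}a_t$. Then:*

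*(i) $W_{t+1}=W_t+\delta_tp_t^\top$.*

*(ii) $(1+h_t)p_t=H_t^{-1}a_t$ and $(1+h_t)p_tp_t^\top=H_t^{-1}-H_{t+1}^{-1}$.*

*(iii) $\sum_t\delta_t\delta_t^\top/(1+h_t)=\lambda\,\mathbf b(\mathbf a^\top\mathbf a+\lambda I)^{-1}\mathbf b^\top$.*

*Proof.* Part (i) follows from $W_{t+1}H_{t+1}=W_tH_{t+1}+\delta_ta_t^\top$. Part (ii) is the Sherman–Morrison formula.

For (iii), let $N_t$ be the regularized Gram matrix of the first $t$ inputs, and put $k_t=(a_s^\top a_t)_{s<t}$. The Schur complement of $N_{t-1}$ in $N_t$ is $\lambda(1+h_t)$. Block inversion gives

$$N_t^{-1}=(N_{t-1}^{-1}\oplus0)+\frac{c_tc_t^\top}{\lambda(1+h_t)},\qquad c_t=(-N_{t-1}^{-1}k_t,\,1).$$

Since $[b_1,\dots,b_t]c_t=\delta_t$, the claim follows by induction. □

**Fact A.2 (Triangular truncation).** *(i) Split the indices of a square matrix $X$ into $m$ consecutive blocks. The part strictly above the block diagonal has norm at most $\lceil\log_2m\rceil\|X\|$.*

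*(ii) If $\|\mathbf q\|\le1$, then $\|\mathcal T(\mathbf q^\top\mathbf f)\|\le\frac72\log_2(2+\|\mathbf q\|_F^2)\,\|\mathbf f\|$.*

*Proof.* (i) Divide the blocks into two halves. The upper right rectangle has norm at most $\|X\|$. The remainder is a direct sum of two truncations, each with at most $\lceil m/2\rceil$ blocks. Induct on $m$.

(ii) Scan the columns, closing a block as soon as its sum of $\|q_t\|^2$ reaches $1$. There are at most $1+\|\mathbf q\|_F^2$ blocks, each with sum at most $2$. Within a block $\mathcal I$, the truncated matrix has norm at most

$$\|\mathbf q_{\mathcal I}^\top\mathbf f_{\mathcal I}\|_F\le\sqrt2\,\|\mathbf f\|.$$

These pieces form a direct sum. Adding the bound from (i) gives $\big(\sqrt2+1+\log_2(1+\|\mathbf q\|_F^2)\big)\|\mathbf f\|$, which implies the claim. □
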